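# Content-Type Coding over Noisy Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—Over broadcast erasure channels, content-type codes gain by letting the erasures decide which messages each receiver obtains. This paper asks which other kinds of noise can be used in this way. We consider memoryless channels, libraries of size at most proportional to the block length, and a vanishing fraction of wrongly decoded messages. Without feedback, over Gaussian channels and over finite channels in which any two inputs have equal or disjoint sets of possible outputs, nothing is lost if the server alone decides who decodes what. When such a channel is degraded, we obtain the content-type capacity region for any number of receivers and types: superposition coding of fixed message sets is optimal. The support condition is exact, since every other finite channel gives a gain when paired with a noiseless receiver. For this pairing we also determine when feedback gives a gain. Finally, over any finite channel, with or without feedback, the gain over the best fixed sets vanishes as messages become long.

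## I. INTRODUCTION

A classical broadcast code is told which messages each receiver must decode. Song and Fragouli [1] observed that a receiver of news items, coupons or photographs often needs only enough messages of the right *type*, and they called codes for such requests content-type codes.

This freedom can be used in two ways. The designer can choose convenient messages in advance, for instance the same ones for everybody. The designer can also leave the choice to the channel. In [1, Section III], a receiver keeps whichever packets happen to escape erasure, and the resulting rates can exceed those of every choice made in advance.

We ask when the second mechanism is available: *which channels can choose the messages?* A Gaussian channel also has good and bad moments, and one might expect that a receiver can keep the messages sent during the good ones. We give three answers, for memoryless channels and libraries of size at most proportional to the block length.

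First, without feedback, Gaussian noise cannot usefully choose messages. Neither can a finite channel in which any two inputs have equal or disjoint output supports (Theorem 1). For degraded channels of these kinds, this determines the capacity region (Theorem 2). One consequence is that an arbitrarily small probability of undetected packet corruption can reduce the content-type rate of an $n$-receiver erasure channel by a factor of at least $(n+1)/2$.

Second, we classify all finite channels by pairing each with a noiseless receiver. A channel then gives no gain, a gain only with feedback, or a gain even without feedback, and the case can be read from its transition matrix (Theorem 3).

Third, over finite channels all gains over the best fixed choice, including that of [1, Theorem 2], vanish as the number of bits per message grows (Theorem 4).

With one type, our problem is source broadcast under erasure distortion, with a vanishing fraction of errors allowed. Over erasure channels this problem has been studied without feedback [2] and solved for two receivers with feedback [3]. The general outer bounds for source broadcast [4], [5], [6] are expressed through capacity regions and mutual informations. Our region jumps at the erasure channel, so no general bound that varies continuously with the channel can yield it. The closest result is due to Steinberg [7], who proved that separate source and channel coding is optimal over degraded channels if the sender is *required* to know the reconstructions. Our main contribution is to show that, for content-type requests over the channels above, this requirement costs nothing.

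The paper is organized as follows. Section II treats channels without feedback; Section III gives the classification; Section IV treats long messages; and Section V concludes.

## II. CONTENT-TYPE CODING WITHOUT FEEDBACK

*Motivating example:* A server broadcasts $b$-bit packets to receivers $c_1,\dots,c_n$. Receiver $c_j$ gets each packet with probability $p_j=2^{j-n}$ and sees an erasure otherwise. It wants any $b$-bit messages of a single type, at rate $\beta p_j$. Sending a new message in every packet achieves $\beta=b$, so every receiver operates at its own capacity.

Now suppose that, before the erasures, each packet is silently replaced by a uniformly random packet with probability $\theta\in(0,1)$. Each receiver must then verify the messages it keeps, and the server does not know which ones they are. We will see that the best code achieves $\beta\le 2b/(n+1)$, however small $\theta$ is.

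*Problem formulation:* A server has a library $W=(W_1,\dots,W_N)$ of independent uniform $b$-bit messages. The indices are partitioned into types $\mathcal K_1,\dots,\mathcal K_m$. The integer $b\ge1$ is fixed, except in Section IV.

The server is connected to $c_1,\dots,c_n$ by a memoryless broadcast channel, in which each receiver has positive capacity. The channel is either *finite* or *Gaussian*. In the Gaussian case, $c_j$ sees the real input plus Gaussian noise of variance $\sigma_j^2>0$, and the average input power is at most $P$.

A code of length $T$ sends inputs $X_1,\dots,X_T$ that are arbitrary functions of $W$. With feedback, they may also depend on the past outputs of all receivers. From its output sequence $Y_j$, receiver $c_j$ produces a vector $\hat W^j$. Each entry is either a message value or the symbol $*$, meaning "not decoded". The set of decoded indices may depend on both the noise and the message values.

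*Performance metrics:* The rates and the error rate of a code are

$$R_{j\tau}=\frac bT\,E\big|\{i\in\mathcal K_\tau:\hat W^j_i=W_i\}\big|,\qquad e=\frac bT\sum_j E\big|\{i:\hat W^j_i\notin\{W_i,*\}\}\big|. \tag{1}$$

A demand $d=(d_{j\tau})$ is *achievable* if some sequence of codes has $Nb/T$ bounded, $e\to0$, and $\liminf R_{j\tau}\ge d_{j\tau}$ for all $j,\tau$. The bound on $Nb/T$ may be any constant.

Write $W_D$ for $W$ with the entries outside $D$ replaced by $*$. A sequence of codes is *server-determined* if there are sets $D_j=D_j(W)$ such that, with probability tending to one, $\hat W^j=W_{D_j}$ for every $j$. It is *message-specific* if, in addition, the sets do not depend on $W$. The designer chooses these sets, so our baseline is the best fixed assignment of messages to receivers. Since bits can be regrouped, this baseline does not depend on $b$.

Rates are in bits, and $h$ is the binary entropy function. The letter $C$ denotes constants that depend only on the channel.

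### A. Rectangular and Gaussian channels

We call a finite channel $p(y|x)$ *rectangular* if any two of its rows $p(\cdot|x)$ have equal or disjoint supports, and we denote its smallest positive entry by $\kappa$. Deterministic channels and channels without zero entries are rectangular. The erasure channel and the Z-channel are not.

*Theorem 1:* Suppose that there is no feedback, and that the channel is Gaussian or is finite with all $n$ marginal channels rectangular. Then every achievable demand is achieved by server-determined codes.

We prove the theorem through Lemmas 1–3. The first says that a small residual uncertainty is cheap to remove. It holds for every channel in our model, with or without feedback.

*Lemma 1:* Fix a code of length $T$ and $\eta>0$. Let $V_1,\dots,V_n$ be finite-valued variables known to the server, with $H(V_j|Y_j)\le\eta T$. If the code is run many times on fresh messages, then $C\eta T$ further channel uses per run let each $c_j$ recover all copies of $V_j$ with probability tending to one.

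*Proof*: By the Slepian–Wolf theorem [8], a hash of any rate above $H(V_j|Y_j)$ bits per run suffices for $c_j$. Use $2\eta T$ bits per run, and send the $n$ hashes one after another with point-to-point codes. ∎

In the next two lemmas there is no feedback. We fix one receiver, whose channel is rectangular or Gaussian, and write $Y$ for its output sequence. Fix $0<\delta\le1/4$ and put $L=\ln(1/\delta)>1$. For an observation $O$, let $\pi_i(a|O)=\Pr\{W_i=a|O\}$ and define

$$g_i(O)=\delta+1-\sum_a\pi_i(a|O)^2=\delta+\sum_{a\ne a'}\pi_i(a|O)\pi_i(a'|O),\qquad \psi_i(O)=-\ln g_i(O). \tag{2}$$

Thus $\psi_i\in[-L,L]$ measures confidence in message $i$ on a logarithmic scale. We show that, after the observation is slightly improved, the noise moves this confidence by only about $\sqrt L$. Hence the noise can rarely decide whether a message is reliable.

This is a threshold effect in the spirit of Tillich and Zémor [9]. The use of extra looks at the channel together with the Efron–Stein inequality comes from Reeves and Pfister [10], who studied Reed–Muller codes. Here the logarithmic scale lets us treat arbitrary codes.

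*Lemma 2:* For every encoder and every $\gamma\in(0,1]$, there is an observation $O$ that includes $Y$ and satisfies

$$I(W;O|Y)\le C\gamma T,\qquad \sum_{i=1}^N E\,\mathrm{Var}\big(\psi_i(O)\,\big|\,W\big)\le\frac{CNL}{\gamma}. \tag{3}$$

*Proof*: We treat rectangular channels here and Gaussian channels in Appendix A.

A *look* at position $t$ is an output of the channel with input $X_t$. Different looks are independent given $W$. Let $O$ be the outcome of a fixed list of looks that contains the $T$ looks forming $Y$. For a look $s$ in the list, let $Y'_s$ be a fresh look at the same position, and put

$$\Delta_s=\sum_iE\big[\psi_i(O,Y'_s)-\psi_i(O)\big].$$

Consider the ratio $r=g_i(O,Y'_s)/g_i(O)$. Posteriors form a martingale and $g_i$ is concave in the posterior, so $E[r|O]\le1$.

By rectangularity, all inputs compatible with look $s$ have the same support, and $Y'_s$ lies in this support. Each of these inputs therefore gives $Y'_s$ probability at least $\kappa$. Bayes' rule yields $\pi_i(a|O,Y'_s)\ge\kappa\,\pi_i(a|O)$, and then (2) gives $r\ge\kappa^2$.

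For $r\ge\kappa^2$, Taylor's theorem in the variable $\ln r$ gives $r-1-\ln r\ge\frac{\kappa^2}{2}(\ln r)^2$. Taking expectations and summing over $i$, we get

$$\sum_iE\big(\psi_i(O,Y'_s)-\psi_i(O)\big)^2\le\frac{2}{\kappa^2}\Delta_s. \tag{4}$$

Let $O^{(s)}$ be $O$ with look $s$ replaced by $Y'_s$. The Efron–Stein inequality [11], applied conditionally on $W$, states that

$$E\,\mathrm{Var}(\psi_i(O)|W)\le\frac12\sum_sE\big(\psi_i(O)-\psi_i(O^{(s)})\big)^2.$$

Look $s$ and $Y'_s$ are exchangeable, and $\psi_i(O,Y'_s)$ is symmetric in them. Each expectation on the right is therefore at most $4E(\psi_i(O,Y'_s)-\psi_i(O))^2$. With (4), this gives

$$\sum_iE\,\mathrm{Var}(\psi_i(O)|W)\le\frac4{\kappa^2}\sum_s\Delta_s. \tag{5}$$

Now start from $O=Y$ and perform $\lceil\gamma T\rceil$ steps. In each step, append the look $Y'_s$ with the largest $\Delta_s$. These choices involve only expectations, so the lists are deterministic. The sum $\sum_iE\psi_i(O)$ can grow by at most $2NL$ in total. Hence, just before some step, every $\Delta_s$ is at most $2NL/(\gamma T)$.

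At that moment the list has at most $\gamma T$ extra looks, so $I(W;O|Y)\le\gamma T\log|\mathcal Y|$. It has at most $2T$ looks in all, so (5) is at most $16NL/(\kappa^2\gamma)$. ∎

Over an erasure channel, inequality (4) fails: one look can raise the confidence from about $0$ to $L$.

*Lemma 3:* There is a function $\zeta(\delta)$, depending only on the channel and tending to $0$ with $\delta$, such that the following holds for all sufficiently small $\delta$. If a decoder $\hat W(Y)$ outputs at most $\delta N$ wrong messages on average, then there is a set $D=D(W)$ with

$$E|D\cap\mathcal K_\tau|\ge E\big|\{i\in\mathcal K_\tau:\hat W_i=W_i\}\big|-\zeta N\quad\text{for all }\tau,\qquad H(W_D|Y)\le\zeta\,(T+Nb). \tag{6}$$

*Proof*: Take $O$ from Lemma 2 with $\gamma=L^{-1/3}$, and let $\bar\psi_i=E[\psi_i(O)|W]$. By the Cauchy–Schwarz inequality,

$$\sum_iE|\psi_i(O)-\bar\psi_i|\le CNL^{2/3}.$$

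For a threshold $u$, define

$$D=\{i:\bar\psi_i>u\},\qquad \hat D=\{i:\psi_i(O)>u\}.$$

The set $D$ depends only on $W$, and $\hat D$ only on $O$. If $u$ is uniform on $[L/4,L/2]$, it separates two given numbers with probability at most $4/L$ times their distance. We can therefore fix $u$ in this interval so that

$$E|D\,\triangle\,\hat D|\le CNL^{-1/3}. \tag{7}$$

Let $f_i=1-\max_a\pi_i(a|O)$ be the error probability of the best guess of $W_i$ given $O$. Then $f_i\le g_i(O)-\delta\le2f_i$.

If $i\notin\hat D$, then $g_i(O)\ge\sqrt\delta$, so $f_i\ge\sqrt\delta/4$. The given decoder is a function of $O$ and makes at most $\delta N$ errors on average. It therefore outputs, on average, at most $4\sqrt\delta N$ messages outside $\hat D$. Together with (7), this proves the first part of (6).

If $i\in\hat D$, then $f_i\le\delta^{1/4}$. Form a vector from $O$ by placing the best guesses on $\hat D$ and $*$ elsewhere. On average it differs from $W_D$ in at most $\eta N$ entries, where $\eta=CL^{-1/3}+\delta^{1/4}$. For $\eta\le1/2$, Fano's inequality applied to each entry gives $H(W_D|O)\le N(h(\eta)+\eta b)$. Finally,

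$$H(W_D|Y)\le H(W_D|O)+I(W;O|Y)\le N(h(\eta)+\eta b)+CL^{-1/3}T,$$

which proves the second part. ∎

*Proof of Theorem 1*: Take a sequence of codes achieving $d\ne0$. Then $Nb/T$ is eventually bounded above and away from zero, so Lemma 3 applies at every receiver with some $\delta\to0$. It gives sets $D_j(W)$ such that, with $V_j=W_{D_j}$,

$$b\,E|D_j\cap\mathcal K_\tau|\ge Td_{j\tau}-o(T),\qquad H(V_j|Y_j)=o(T). \tag{8}$$

Lemma 1 delivers $V_j$ to $c_j$ with a vanishing fraction of additional channel uses. ∎

In general, "server-determined" cannot be replaced by "message-specific" in Theorem 1. Appendix C gives a deterministic channel on which it helps to let the message values select the sets, as in very pliable index coding [12]. For degraded channels the replacement is possible.

### B. Degraded channels

Suppose that the marginal channel of $c_j$ is obtained by passing the output of $c_{j+1}$ through a further channel, so that $c_1$ is the weakest receiver. Let $\mathcal R$ be the usual capacity region for private messages. We recall [8] that superposition coding achieves the rates $I(U_j;Y_j|U_{j-1})$ for any auxiliary chain $U_1\to\dots\to U_n\to X$, with $U_0$ constant and the power constraint respected, and that such rates exhaust $\mathcal R$. For a demand $d$, put

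$$r_j=\sum_{\tau=1}^m\max_{i\le j}d_{i\tau}.$$

*Theorem 2:* Suppose that there is no feedback, and that the channel is Gaussian or is finite and degraded with rectangular marginals. Then $d$ is achievable if and only if some $\rho\in\mathcal R$ satisfies

$$r_j\le\rho_1+\dots+\rho_j,\qquad j=1,\dots,n. \tag{9}$$

Every achievable demand is achieved by message-specific codes. In the Gaussian case, with $\sigma_1^2\ge\dots\ge\sigma_n^2$ and $\sigma_{n+1}^2=0$, the condition is

$$\sum_{j=1}^n(\sigma_j^2-\sigma_{j+1}^2)\,2^{2r_j}\le P+\sigma_1^2. \tag{10}$$

*Proof*: For achievability, take a private-message code with rates close to $\rho$, and concatenate its $n$ messages into one bit string. Receiver $c_j$ can simulate the weaker receivers, so it decodes about the first $T(\rho_1+\dots+\rho_j)$ bits. Fill the string with library messages so that, for each $j$, its first $Tr_j$ bits contain $T\max_{i\le j}d_{i\tau}$ bits of each type $\tau$, up to an arbitrarily small loss of rate.

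For the converse, we start from (8) and argue as in [7]. Let $U_j=(V_1,\dots,V_j)$. By degradedness, $H(V_i|Y_j)\le H(V_i|Y_i)$ for $i\le j$, so $H(U_j|Y_j)=o(T)$.

A value of $U_j$ fixes all messages in $D_1\cup\dots\cup D_j$, so its probability is at most $2^{-b|D_1\cup\dots\cup D_j|}$. Hence

$$H(U_j)\ge b\,E|D_1\cup\dots\cup D_j|\ge Tr_j-o(T).$$

Put $\rho_j=I(U_j;Y_j|U_{j-1})/T$. Then $T\rho_j\ge H(U_j)-H(U_{j-1})-o(T)$, so $\rho_1+\dots+\rho_j\ge r_j-o(1)$. Superposition coding, with a block of $T$ channel uses treated as one letter, shows that $\rho\in\mathcal R$. Since $\mathcal R$ is compact, (9) follows.

The Gaussian region $\mathcal R$ is described by (10) with $\rho_1+\dots+\rho_j$ in place of $r_j$ [8]. The left side of (10) is nondecreasing in each $r_j$, so (9) and (10) are equivalent. ∎

*Corollary 1:* In the motivating example with $\theta\in(0,1)$, the largest achievable $\beta$ is $2C_\theta/(n+1)$, where $C_\theta\le b$ is the capacity of the corruption step alone.

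*Proof*: The channel is degraded, and in each marginal channel all rows have the same support. Let $Z$ be the packet after the corruption step. Then $I(U_j;Y_j|U_{j-1})=p_jI(U_j;Z|U_{j-1})$, so $\mathcal R$ is the time-sharing region $\sum_j\rho_j/p_j\le C_\theta$. Since $1/p_j$ decreases with $j$, condition (9) becomes $\beta\sum_j(p_j-p_{j-1})/p_j\le C_\theta$, with $p_0=0$. The sum equals $(n+1)/2$. ∎

## III. CONTENT-TYPE CODING WITH ZEROS OR FEEDBACK

We now show that both assumptions of Theorem 1 matter. In the motivating example, feedback almost restores the lost rate. The server sends the messages uncoded and learns which of them escaped erasure at $c_j$. It then applies Lemma 1 to those messages, with $\eta=h(\theta)+\theta b$. This achieves $\beta\to b$ as $\theta\to0$.

For a general finite channel $p(y|x)$ of capacity $C_1>0$, we use the following setup. There is one type. Receiver $c_1$ sees the output $Y$ of the channel, and receiver $c_2$ sees the input $X$. Join $x$ to $y$ whenever $p(y|x)>0$, and let $G$ be the connected component that contains $X$. Both receivers can compute $G$.

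*Strategy for message-specific coding:* Superposition coding achieves the closed region $\mathcal S$ of demands $(d_1,d_2)$ such that

$$d_1\le I(U;Y),\qquad d_2\le I(U;Y)+H(X|U) \tag{11}$$

for some chain $U\to X\to Y$. No message-specific code does better, even with feedback. Indeed, such a code is a private-message code for the sets $D_1$ and $D_2\setminus D_1$, and feedback does not enlarge the private-message region of a physically degraded two-receiver channel [13].

*Strategy for content-type coding:* Fix an input distribution of full support, an output letter $y$ of positive probability, and an integer $k$ with $kH(X|G)>b$. Let $\mathbf X,\mathbf G,\mathbf Y$ be blocks of $k$ independent copies of $X,G,Y$, and let $\mathbf y=(y,\dots,y)$. A *tag* is a uniform $b$-bit variable $M$ that is independent of $\mathbf G$ and satisfies $M\to\mathbf X\to\mathbf Y$. Put

$$\alpha=\Pr\{\mathbf Y=\mathbf y\}>0,\qquad \xi=\Pr\{M\ne0\mid\mathbf Y=\mathbf y\}.$$

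• *Phase 1:* The server sends common messages through the sequence of components. It sends further messages to $c_2$ through the inputs within these components. In each block, one of these further messages plays the role of the tag. Whenever $c_1$ receives $\mathbf y$, it declares that this message equals $0$.

• *Phase 2:* Using feedback, the server tells $c_1$ which declarations were wrong and gives the correct values.

Appendix B shows that this strategy achieves

$$d_1=\frac{kH(G)+\alpha b}{k'},\qquad d_2=\frac{kH(X)}{k'},\qquad k'=k+\frac{\alpha\,(h(\xi)+\xi b)}{C_1}. \tag{12}$$

When $\xi=0$, Phase 2 is omitted and no feedback is needed. As in [1], one receiver obtains all messages of the type and the other obtains a fraction of them.

The block $\mathbf y$ is rare, but it makes $c_1$ nearly certain of one message. With feedback, the server pays for verification only when this rare event occurs.

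*Theorem 3:* In the setup above, the following hold for every $b\ge1$.

1) If any two rows of $p(y|x)$ are identical or have disjoint supports, the content-type region is $\mathcal S$, with or without feedback.
2) If the channel is rectangular but not as in case 1, the region is $\mathcal S$ without feedback and is strictly larger with feedback.
3) If the channel is not rectangular, the region is strictly larger than $\mathcal S$ even without feedback.

The proof is in Appendix B. The binary symmetric channel with crossover probability in $(0,1/2)$ falls in case 2, and the erasure channel and the Z-channel fall in case 3.

Server-determined codes satisfy (8) by Fano's inequality, so without feedback the converse of Theorem 2 applies to them over any degraded channel. The gain in case 3 therefore comes from the noise. In this pairing, the conclusion of Theorem 1 fails for every channel that is not rectangular.

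## IV. CONTENT-TYPE CODING WITH LONG MESSAGES

In [1], a message occupies one packet. We now keep the channel fixed and let messages span many channel uses. The proof uses Marton's coupling [14] in the causal form developed by Kosut and Kliewer [15].

*Theorem 4:* Fix any finite broadcast channel, with or without feedback. Suppose that $d$ is achieved by a sequence of codes with $b\to\infty$ and $Nb/T$ bounded. Then $d$ is achieved by message-specific codes, which use feedback only if the given codes do.

*Proof*: Let $Nb/T\le\Lambda$ and fix $\varepsilon>0$. Take one code of the sequence and repeat it many times on fresh messages. We again write $N$ and $T$ for the totals, so $N/T\le\Lambda/b$. By the law of large numbers, with probability at least $1/2$, every $c_j$ correctly outputs at least $(R_{j\tau}-\varepsilon)T/b$ messages of each type $\tau$.

The $n$ sets of correctly decoded indices take at most $2^{nN}$ joint values. Hence there are fixed sets $D_1,\dots,D_n$ of at least these sizes that are all decoded correctly on an event $\mathcal E$ of probability at least $2\mu$, where $\mu=2^{-nN-2}$. The event $\mathcal E$ is determined by the library and the outputs.

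The set $\mathcal A=\{w:\Pr\{\mathcal E|W=w\}\ge\mu\}$ has density at least $\mu$. Some $\lceil Nb/\mu\rceil$ translates of $\mathcal A$ cover $\{0,1\}^{Nb}$, because random translates miss a point with probability at most $2^{Nb}e^{-Nb}<1$. Fix such translations $z_J$. The server picks an index $J$ with $w'=W\oplus z_J\in\mathcal A$ and encodes $w'$. We have $H(J)\le nN+O(\log T)$.

Let $Q_0$ be the law of the joint output sequence when the code encodes $w'$, and let $Q$ be this law conditioned on $\mathcal E$. Their relative entropy satisfies $D(Q\|Q_0)\le nN+2$.

We generate a virtual output sequence $\tilde Y$ with law $Q$. At time $t$, the server sends the input prescribed for $w'$ and the virtual past $\tilde Y^{t-1}$. The real output then has law $Q_0(\cdot|\tilde Y^{t-1})$. The next virtual output is drawn with law $Q(\cdot|\tilde Y^{t-1})$, maximally coupled to the real one. With feedback, the server can perform this draw. Without feedback, the inputs do not depend on $\tilde Y$, and the coupling serves only for the analysis.

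By Pinsker's inequality, the chain rule and Jensen's inequality, the real and virtual outputs differ in an expected fraction of at most $\eta=\sqrt{(nN+2)/T}$ of the positions. The pair $(w',\tilde Y)$ always lies in $\mathcal E$, so $W_{D_j}$ is a function of $J$ and the virtual outputs of $c_j$. For $\eta\le1/2$, Fano's inequality gives

$$\frac1TH(W_{D_j}|Y_j)\le\frac{nN+O(\log T)}{T}+h(\eta)+\eta\log|\mathcal Y_j|.$$

The right side tends to zero as the number of repetitions, and then $b$, tend to infinity. Lemma 1 now delivers the fixed sets at vanishing cost. The server's randomness can be fixed without increasing the average error probability. Letting $\varepsilon\to0$ completes the proof. ∎

## V. CONCLUSIONS AND SHORT DISCUSSION

We asked when channel noise can usefully select the messages that a content-type receiver obtains. In our model, over finite channels, this requires short messages together with either feedback or a channel that is not rectangular. Over Gaussian channels without feedback it is never useful, and the capacity region is (10).

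Several questions remain. Theorem 3 identifies the channels that give a gain, but not the full regions in its cases 2 and 3. Our bound on the gain at error fraction $\delta$ decays only as a power of $1/\ln(1/\delta)$, and we do not know the true decay. We have also not treated libraries that grow faster than the block length.

## APPENDIX A
### PROOF OF LEMMA 2 FOR GAUSSIAN CHANNELS

Let $x(W)\in\mathbb R^T$ be the codeword, and let $Z_s=s\,x(W)+B_s$, where $B$ is an independent standard Brownian motion in $\mathbb R^T$. If the noise variance is $\sigma^2$, we may take $Y=\sigma^2Z_{s_0}$ with $s_0=1/\sigma^2$. We will choose $O=(Y,Z_s)$ for some $s\in[s_0,s_0+\gamma]$.

Given $W$, the increment $Z_s-Z_{s_0}$ is independent of $Y$. The Gaussian capacity bound therefore gives

$$I(W;O|Y)\le I(W;Z_s-Z_{s_0})\le\tfrac T2\log(1+\gamma P)\le C\gamma T.$$

Given the path of $Z$ up to time $s$, the posterior probability of $w$ is proportional to $\exp(\langle x(w),Z_s\rangle-s\|x(w)\|^2/2)$. It is thus a smooth function of $(s,Z_s)$. Its gradient $\nabla$ with respect to $Z_s$ is bounded, because there are finitely many codewords.

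In the filtration of $Z$, each $\pi_i(a|Z_s)$ is a bounded continuous martingale. By (2), $g_i$ is a square-integrable martingale minus an increasing process, and its quadratic variation grows at rate $\|\nabla g_i\|^2$. Itô's formula gives

$$d\psi_i=-\frac{dg_i}{g_i}+\frac12\|\nabla\psi_i\|^2\,ds.$$

Since $g_i\ge\delta$, the martingale part of the first term has mean zero, and the rest of that term is nonnegative. As $\psi_i\in[-L,L]$, we obtain

$$\int_{s_0}^{s_0+\gamma}\sum_iE\|\nabla\psi_i\|^2\,ds\le4NL.$$

Choose $s$ at which the integrand is at most $4NL/\gamma$. Given $W$, the vector $Z_s$ is Gaussian with covariance $sI$. The Gaussian Poincaré inequality [11] states that $\mathrm{Var}(\psi_i|W)\le s\,E[\|\nabla\psi_i\|^2\,|\,W]$. The sum in (3) is therefore at most $4(s_0+1)NL/\gamma$. ∎

## APPENDIX B
### PROOF OF THEOREM 3

#### A. Achievability of (12)

We generate codewords conditionally on individual messages, as is done for correlated sources in [16]. Use $\nu$ blocks and fix a small $\varepsilon>0$. Up to rounding, the library consists of:

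- a common part of $\nu\max\{kH(G)-\varepsilon,0\}$ bits;
- $\nu$ marked messages $M_1,\dots,M_\nu$;
- a private part of $\nu(kH(X|G)-b-\varepsilon)$ bits.

For each value of the common part, draw $\nu$ component blocks $\mathbf g_t$ independently with the law of $\mathbf G$. For each value of the whole library, draw the input blocks $\mathbf x_t$ independently with the law of $\mathbf X$ given $\mathbf G=\mathbf g_t$ and $M=M_t$.

With probability tending to one, no other common value has the transmitted component sequence. Both receivers then decode the common part.

Since $M$ is uniform and independent of $\mathbf G$, we have $\sum_a\Pr\{\mathbf x|\mathbf g,M=a\}=2^b\Pr\{\mathbf x|\mathbf g\}$. Given the transmitted codeword, the expected number of other libraries with the same common part and the same codeword is therefore at most

$$2^{\nu(kH(X|G)-\varepsilon)}\prod_{t=1}^\nu\Pr\{\mathbf x_t|\mathbf g_t\}.$$

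This tends to zero in probability by the law of large numbers. So $c_2$ decodes the whole library.

Over the random codebook, the triples $(M_t,\mathbf X_t,\mathbf Y_t)$ are independent copies of $(M,\mathbf X,\mathbf Y)$. With probability tending to one, $c_1$ thus makes $\nu\alpha+o(\nu)$ declarations, of which $\nu\alpha\xi+o(\nu)$ are wrong. Fix codebooks for which these counts and the decoding guarantees hold with probability tending to one.

The corrections take $\nu\alpha(h(\xi)+\xi b)+o(\nu)$ bits, and the server sends them at a rate close to $C_1$. Letting $\nu\to\infty$ and then $\varepsilon\to0$ gives (12).

#### B. Construction of the tag

Suppose that a set $A$ of input blocks satisfies $\Pr\{\mathbf X\in A|\mathbf G=\mathbf g\}\le2^{-b}$ for every $\mathbf g$. Set $M=0$ on $A$. Outside $A$, draw $M$ with the law, depending on $\mathbf G$, that makes $M$ uniform given $\mathbf G$. This is a tag with $\xi\le\Pr\{\mathbf X\notin A|\mathbf Y=\mathbf y\}$.

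In cases 2 and 3, some component contains two inputs with different rows. In particular $H(X|G)>0$.

In case 2, $X$ and $Y$ are dependent given $G$. Hence there is a letter $y$, in some component $g$, with $P_{X|Y=y}\ne P_{X|G=g}$. Let $A$ consist of the blocks of inputs from $g$ whose empirical distribution lies in a small fixed neighborhood of $P_{X|Y=y}$. By the law of large numbers, $A$ is admissible for large $k$, and $\xi\to0$ as $k\to\infty$.

In case 3, some component $g$ is not a complete bipartite graph. It therefore contains a letter $y$ and an input that cannot produce $y$. Let $A$ consist of the blocks all of whose letters can produce $y$. Its probability given $\mathbf G=(g,\dots,g)$ decays exponentially in $k$, and its probability given any other value of $\mathbf G$ is zero. So $A$ is admissible for large $k$, and $\xi=0$.

#### C. Comparison with $\mathcal S$

*Case 1.* Here $I(X;Y)=H(G)$ for every input distribution. Take codes achieving a nonzero demand. Since the messages are independent, Fano's inequality applied to each entry gives $I(W;\hat W^j)\ge Td_j-o(T)$. With or without feedback, this information is at most $\sum_tH(G_t)$ for $c_1$ and at most $\sum_tH(X_t)$ for $c_2$. By concavity and compactness, $d_1\le H(G)$ and $d_2\le H(X)$ for a single input distribution. This is (11) with $U=G$.

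*Case 2.* Without feedback, the region is $\mathcal S$ by Theorem 2.

Within a component, every row gives probability at least $\kappa$ to one fixed output. Given $G$, the channel is therefore a degraded version of an erasure channel with erasure probability $\kappa$. Hence $I(U;Y|G)\le(1-\kappa)I(U;X|G)$. Every point of $\mathcal S$ then satisfies

$$\begin{aligned}\kappa d_1+d_2&\le(1+\kappa)I(U;Y)+H(X|U)\\&=H(X)+\kappa I(U;G)+(1+\kappa)I(U;Y|G)-I(U;X|G)\\&\le H(X)+\kappa H(G).\end{aligned}$$

Let $F$ be the maximum of the last expression over input distributions. A maximizer has full support, because entropy has infinite slope at zero. With this distribution, (12) gives

$$\kappa d_1+d_2=\frac{kF+\kappa\alpha b}{k+\alpha(h(\xi)+\xi b)/C_1}.$$

This exceeds $F$ whenever $F(h(\xi)+\xi b)<\kappa bC_1$. That condition holds for large $k$, since $\xi\to0$.

*Case 3.* With uniform inputs and $\xi=0$, (12) gives $d_2=\log|\mathcal X|$ and $d_1>H(G)$ without feedback.

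The second bound in (11) equals $H(X)-I(U;X|Y)$. So a point of $\mathcal S$ with $d_2=\log|\mathcal X|$ requires uniform $X$ and $I(U;X|Y)=0$. Then $P_{U|X=x}=P_{U|Y=y}$ whenever $p(y|x)>0$, so this conditional law is constant on each component. It follows that $d_1\le I(U;Y)=I(U;G)\le H(G)$. The achieved point therefore lies outside $\mathcal S$. ∎

## APPENDIX C
### A SERVER-DETERMINED CODE THAT BEATS FIXED SETS

Let $b=1$, and let the input be three bits $(a_0,a_1,s)$. Receiver $c_1$ sees $(a_0,a_1)$ and receiver $c_2$ sees $(s,a_s)$. Send two type-1 messages as $a_0,a_1$ and one type-2 message as $s$. This server-determined code achieves $d_{11}=2$ and $d_{21}=d_{22}=1$.

Suppose that message-specific codes achieve the same demand. The input carries at most $3T$ bits, so Fano's inequality forces

$$|D_1\cup D_2|=3T+o(T),\qquad H(X^T)=3T-o(T),\qquad |D_1\cap D_2|\ge T-o(T).$$

Both receivers decode $U=W_{D_1\cap D_2}$, so $H(X^T|U)\le2T+o(T)$. Since $H(Y_j)\le2T$, we also have

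$$T-o(T)\le H(X^T|Y_j,U)\le\sum_tH(X_t|Y_{j,t},U,X^{t-1}),\qquad j=1,2.$$

Each receiver partitions the eight inputs into four pairs, and the pairs of the two partitions together form a single cycle of length eight. The continuous nonnegative function $2-H(X|Y_1)-H(X|Y_2)$ of the input distribution therefore vanishes only at the uniform distribution. By the last display, its average over the conditional laws of $X_t$ given $(U,X^{t-1})$ tends to zero. Hence $H(X^T|U)=3T-o(T)$, a contradiction. ∎
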